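# Smooth Neural Networks Provably Resist Noise-Free Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a ReLU network from noise-free Gaussian examples is cryptographically hard, even after its weights are randomly perturbed. The known reductions rely on regions where ReLU is exactly constant. Analytic activations such as tanh, softplus and GELU have no such regions, and the low-order digits of a single label can identify the target. We prove that learning is nevertheless hard. Assuming pseudorandom functions in $\mathsf{TC}^0$, no polynomial-time algorithm learns these networks with polynomial weights at any superconstant depth. This holds even if the learner chooses its inputs and reads as many digits of each label as its time permits. At any superlogarithmic depth, the result holds with constant weights for every efficiently computable, Lipschitz, non-affine $C^2$ activation. We also prove hardness from random examples after all parameters are perturbed, with exact labels for softplus, GELU and SiLU, and with any prescribed polynomial precision for tanh and sigmoid.

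## 1 Introduction

A basic problem in learning theory is to predict an unknown neural network $F$ from examples $(x,F(x))$ with $x\sim N(0,I_n)$. For ReLU networks, this is hard under cryptographic assumptions (Daniely and Vardi, 2021; Chen et al., 2022). It remains hard in the smoothed setting, where the parameters of the target receive a small random perturbation (Daniely et al., 2023).

These reductions must produce exact labels without knowing the target. They can do so because an inactive ReLU outputs exactly zero, so many different targets give the same label. An analytic activation is never locally constant, and the argument breaks down.

**Exact labels as a testbed.** The gap matters because algorithms can exploit low-order digits. A single cosine neuron is hard to learn with inverse-polynomial label noise, but lattice reduction learns it in polynomial time when the noise is exponentially small (Song et al., 2021). Statistical query (SQ) lower bounds cannot decide the question either, since every finite class of analytic networks can be identified with few queries (Lemma 1). We ask whether exact labels make smooth networks tractable.

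**Our contributions.** To our knowledge, we give the first superpolynomial lower bounds against general algorithms for noise-free learning of analytic networks with polynomially bounded weights under Gaussian inputs.

- **Hardness with exact labels and queries.** Theorem 1 covers tanh, sigmoid, erf, softplus, GELU and SiLU at every depth $\omega(1)$. At large constant depth $L$, it gives a lower bound of $n^{\Omega(L)}$.
- **General activations with constant weights.** At depth $\omega(\log n)$, the activation need not saturate, and every neuron can have constant $\ell_1$ norm. At polynomial depth, one-way functions suffice.
- **Hardness under smoothing.** Theorem 2 extends the smoothed hardness of Daniely et al. (2023) to analytic activations, at larger depth. With constant weights and width $w$, it tolerates perturbations of size $1/(\sqrt w\log^2n)$, close to the scale of a standard random initialization.
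- **Erasing low-order digits.** We construct a subnetwork with rational weights that preserves one bit and pushes all other information past superpolynomially many digits.

### 1.1 Related Work

**Hardness of learning neural networks.** Valiant (1984) observed that pseudorandom functions obstruct learning, and Klivans and Kothari (2014) moved Boolean problems to Gaussian space by taking signs. Daniely and Vardi (2021) made this exact for ReLU networks by suppressing the output near the coordinate hyperplanes. Chen et al. (2022) reduced the depth to two hidden layers, and used pseudorandom functions to handle label queries at constant depth. We use this lifting strategy too.

Lower bounds for sigmoid networks under Gaussian inputs are known for restricted SQ models (Song et al., 2017; Goel et al., 2020). The cryptographic bounds of Song et al. (2021) and Li et al. (2025) require label noise. On the positive side, shallow networks are learnable under non-degeneracy or smoothing (Janzamin et al., 2015; Awasthi et al., 2021), and generic deep tanh networks are identifiable from their exact input-output map (Fefferman, 1994).

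**Signal restoration.** Restoring bits between noisy gates goes back to von Neumann (1956). Kim and Suzuki (2025) use a gate whose derivative vanishes at its Boolean operating points. Huang et al. (2026) use the resulting recursion, in which each layer squares the error, to control a multi-layer transformer. The case $m=1$ of our Lemma 6 is this recursion. We realize the critical points exactly with a given activation and raise their order to gain digits faster. Approximating polynomials by finite differences of an activation is classical (Mhaskar, 1996).

## 2 Preliminaries

**Notations.** The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences. Negligible means $n^{-\omega(1)}$. Throughout, $\omega_n\le\log n$ is an arbitrary integer sequence tending to infinity, and $n$ is sufficiently large.

### 2.1 Task Settings

**Access to real numbers.** A learner is a randomized Turing machine. It draws examples $(x,F(x))$ with $x\sim N(0,I_n)$. A learner *with queries* may also request $F(x)$ at rational points of its choice.

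To read a real number $y$, the learner chooses $k$, spends $k$ steps, and receives $y$ rounded to $k$ binary digits. For definiteness we use unbiased rounding, $2^{-k}\lfloor2^ky+U\rfloor$ with a fresh uniform $U\in[0,1)$. Labels are *exact* if only the running time limits $k$. They have *precision $p$* if $k\le p$. After training, the learner receives a fresh Gaussian point and predicts the sign of its label without further queries.

**Definition 1 (Hardness).** A sequence of distributions over networks $F$ is *hard* if:

1. with probability $1-o(1)$ over $F$ and a Gaussian $x$, we have $\sup|F|\le C$ and $|F(x)|\ge1$;
2. every polynomial-time learner predicts correctly with probability at most $1/2+o(1)$.

Hardness rules out improper PAC learning. A learner that reached squared error $1/4$ with probability $3/4$ would predict the sign with probability at least $9/16-o(1)$.

**Pseudorandom functions.** A keyed family $f_\kappa:\{0,1\}^n\to\{0,1\}$ is *pseudorandom* if polynomial-size oracle circuits distinguish it from a random function with only negligible advantage. We compute $f_\kappa$ by a layered circuit of polynomial size and depth $D$, whose layer sizes do not depend on $\kappa$. Its gates are $\mathbf 1[\sum_ja_jz_j\ge a_0]$, with integer coefficients satisfying $|a_0|+\sum_j|a_j|\le K$.

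- **Assumption A.** There is such a family with $D=O(1)$ and $K=\mathrm{poly}(n)$. We take $K\ge2n$.
- **Assumption B.** There is such a family with AND, OR, NOT and identity gates of fan-in at most two. We take $K=4$.

Assumption A follows from the decisional Diffie–Hellman assumption or the hardness of factoring Blum integers (Naor and Reingold, 2004). It implies Assumption B with $D=O(\log n)$, since $\mathsf{TC}^0\subseteq\mathsf{NC}^1$. Any one-way function gives Assumption B with $D=\mathrm{poly}(n)$ (Goldreich et al., 1986; Håstad et al., 1999). Security is always against non-uniform adversaries.

### 2.2 Model

**Architecture.** A network of depth $L$ computes
$$h_0=x,\qquad h_\ell=\phi(W_\ell h_{\ell-1}+b_\ell),\qquad F(x)=W_{L+1}h_L+b_{L+1}.$$
Consecutive layers are fully connected and may have different sizes. The largest size is the width $w$. All our networks have polynomial width and depth.

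**Definition 2 (Activations).** An activation $\phi$ is *regular* if it is $C^2$, Lipschitz, non-affine, and computable to $k$ digits in time polynomial in $k$ and the length of its rational argument. A regular, real-analytic activation is

- *sigmoid-type* if $0<\phi'(t)\le Ce^{-|t|/C}$, as for tanh, the logistic sigmoid and erf;
- *ramp-type* if $|\phi(t)-\max(t,0)|\le Ce^{-|t|/C}$, as for softplus, GELU and SiLU.

**Smoothing.** A *$\tau$-perturbation* adds independent $N(0,\tau^2)$ noise to every weight and bias, including those equal to zero. It is drawn once, before any examples.

**Two regimes.** Our results hold in both of the following regimes.

| Regime | Activation | Assumption | Depth | Parameters |
|---|---|---|---|---|
| Shallow | sigmoid- or ramp-type | A | $O(\omega_n)$ | magnitude $\mathrm{poly}(n)$ |
| Bounded | regular | B | $O(D+\omega_n\log n)$ | $\ell_1$ norm $O(1)$ at each neuron |

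## 3 Theoretical Results

### 3.1 Construction Scheme

Each target has three parts. A *front end* converts $x$ into approximate bits $z$. A *circuit* computes an approximation $v$ of $f_\kappa(z)$. A *head* maps $v$ to the label. Only the circuit depends on the key.

The reduction has oracle access to $f_\kappa$, but it cannot compute the error $v-f_\kappa(z)$, which depends on the internal wires of the circuit. The head must make this error invisible.

### 3.2 Key Challenges

**Leakage through low-order digits.** For an analytic activation, the dependence on the key cannot be removed altogether. The SQ argument below is due to Vempala and Wilmes (2019).

**Lemma 1 (One example identifies the target).** *Let $\mathcal C$ be a finite set of distinct real-analytic functions on $\mathbb R^n$. For almost every $x$, their values at $x$ are distinct. Hence $\lceil\log_2|\mathcal C|\rceil$ statistical queries of tolerance $1/3$ identify the target.*

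We can therefore only move the leakage to digits that the learner has no time to read. Saturation alone is insufficient. A tanh neuron with preactivation at most $B$ contracts errors by no more than a factor $e^{O(B)}$, so saturation hides only polynomially many digits. We instead use exact critical points, which multiply the number of hidden digits every two layers.

**Undecided inputs.** A continuous front end has transition regions where its outputs are not close to bits, and a learner with queries can aim at them. For Theorem 1, we cancel the circuit's output there using an exact algebraic identity. Perturbation destroys this identity. For Theorem 2, we use a cascade of comparisons with random thresholds, so that a random example is undecided with negligible probability.

### 3.3 Main Theorems

**Theorem 1 (Exact labels and queries).** *In each regime, there is a distribution over networks that is hard for learners with exact labels and queries. All parameters are rationals of polynomial bit length.*

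*Moreover, in the shallow regime there are constants $L_0,C$ with the following property. For every fixed integer $r\ge1$, the same conclusion holds against learners running in time $n^r$, for networks of depth $L_0+2r$ whose width and parameters are at most $n^C$.*

**Theorem 2 (Smoothed networks).** *Let $\tau\le n^{-C}$ in the shallow regime, for a suitable constant $C$, and let $\tau\le1/(\sqrt w\log^2n)$ in the bounded regime. In each of the following cases, there is a distribution over networks whose $\tau$-perturbations are hard to learn from Gaussian examples.*

*(a) The activation is ramp-type and labels are exact.*

*(b) The activation is sigmoid-type and labels have precision $p$, for any prescribed polynomial $p=p(n)$. This requires parameters of magnitude $O(p)+\mathrm{poly}(n)$ in the shallow regime, or $O(p)$ additional layers in the bounded regime.*

*(c) The regime is bounded, the activation is regular, labels are exact, and $O(\omega_n\log n)$ parameters in the last layers are exempt from perturbation.*

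### 3.4 Proof Sketch

**Simulating the circuit (Lemmas 2–4).** Finite differences of $\phi$ approximate multiplication. Iterating an approximation of $(3u-u^3)/2$ then gives a comparator that tolerates noise. For sigmoid- and ramp-type activations, a single layer with large weights suffices.

**Creating critical points (Lemma 5).** The central difference
$$\sum_{j=-m}^m(-1)^j\binom{2m}{m+j}\psi(b+jAu)$$
vanishes to order $2m$ at $u=0$. If $\psi$ saturates, its value away from zero is comparable to the largest coefficient. It can therefore be normalized with polynomial weights, even for $m=n$.

**Erasing the error (Lemma 6).** Each layer of the eraser exchanges the two logical values, so each value passes through the critical point once every two layers. A parallel track computes the reference level exactly, which keeps all weights rational. After $2r$ layers, the error is at most $2^{-(3m/2)^r}$.

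**Reducing from pseudorandomness.** To every precision available to the learner, a label is now a known function of $x$ and one value of $f_\kappa$. A successful learner would distinguish $f_\kappa$ from a random function.

## 4 Conclusion

The hardness of noise-free learning under Gaussian inputs does not depend on the flat pieces of ReLU. It holds for the common analytic activations at every superconstant depth, and for every regular activation with constant weights at superlogarithmic depth. For softplus, GELU and SiLU, it survives exact labels and random perturbation of all parameters at the same time. Appendix A describes what remains open.

## References

- P. Awasthi, A. Tang, A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. NeurIPS, 2021.
- S. Chen, A. Gollakota, A. Klivans, R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. NeurIPS, 2022.
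- A. Daniely, N. Srebro, G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. NeurIPS, 2023.
- A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT, 2021.
- C. Fefferman. Reconstructing a neural net from its output. Rev. Mat. Iberoamericana, 1994.
- S. Goel, A. Gollakota, Z. Jin, S. Karmalkar, A. Klivans. Superpolynomial lower bounds for learning one-layer neural networks using gradient descent. ICML, 2020.
- O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. JACM, 1986.
- J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.
- Y. Huang, H. Zhu, Z. Wang, J. Jiao, S. Russell, S. Sojoudi, S. Mei. Transformers provably learn to internalize chain-of-thought. arXiv:2605.28600, 2026.
- M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473, 2015.
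- J. Kim, T. Suzuki. Transformers provably solve parity efficiently with chain of thought. ICLR, 2025.
- A. Klivans, P. Kothari. Embedding hard learning problems into Gaussian space. RANDOM, 2014.
- S. Li, I. Zadik, M. Zampetakis. On the hardness of learning one hidden layer neural networks. ALT, 2025.
- H. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. Neural Computation, 1996.
- M. Naor, O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. JACM, 2004.
- L. Song, S. Vempala, J. Wilmes, B. Xie. On the complexity of learning neural networks. NeurIPS, 2017.
- M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.
- L. Valiant. A theory of the learnable. CACM, 1984.
- S. Vempala, J. Wilmes. Gradient descent for one-hidden-layer neural networks: polynomial convergence and SQ lower bounds. COLT, 2019.
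- J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. Automata Studies, 1956.

## A Limitations and Future Directions

Our bounds concern bit complexity. They cover lattice methods and arbitrary-precision numerical algorithms, but not machines that perform exact real arithmetic at unit cost. We do not prove superpolynomial hardness at a fixed depth, which is known for ReLU. Theorem 2 does not allow queries.

We also leave open fully perturbed sigmoid-type networks with exact labels. The next proposition shows why our method stops there: a perturbed tanh network cannot make labels agree to superpolynomially many digits.

**Proposition 1.** *Let $F$ be a $\tau$-perturbation of a tanh network with $w\ge n$. Fix $x,x'\in[-R,R]^n$ with $R\ge1$, and $B>0$. With probability at least $1-\beta$, either some perturbed parameter has magnitude greater than $B$, or*
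$$|F(x)-F(x')|\ge\left(\frac{\beta\tau e^{-2BR(w+1)}}{L+1}\right)^{L+1}\|x-x'\|_2 .$$

*Proof.* Let $\Delta_\ell=\|h_\ell(x)-h_\ell(x')\|_2$. Given the first $\ell$ layers, the difference of the two preactivations at the first neuron of the next layer is Gaussian with standard deviation $\tau\Delta_\ell$. Its magnitude is at least $\beta\tau\Delta_\ell/(L+1)$, except with probability $\beta/(L+1)$. If all parameters are bounded by $B$, all preactivations are bounded by $BR(w+1)$. Use $\tanh'(t)\ge e^{-2|t|}$ and a union bound over the $L+1$ affine maps. ∎

## B Proof of Section 3

**Notations.** We compose subnetworks by merging the affine output of one into the first layer of the next, so depths add. A constant such as $\phi(b)$ is supplied by a neuron with bias $b$ and zero incoming weights. A *$\delta$-noisy evaluation* adds an arbitrary shift of magnitude at most $\delta$ to each hidden preactivation. All subnetworks in B.2 and B.3 have rational parameters.

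### B.1 Proof of Lemma 1

The zero set of a nonzero real-analytic function has measure zero. Applying this to each pairwise difference proves the first claim. For the second, number the members of $\mathcal C$. Let the $j$th query map $(x,y)$ to the $j$th bit of the index of the first member with value $y$ at $x$, or to $0$ if there is none. Its expectation is the $j$th bit of the target's index. ∎

### B.2 Simulating Boolean circuits

**Lemma 2 (Elementary subnetworks).** *For regular $\phi$, the following Lipschitz functions are computed by one hidden layer of constant size.*

*(a) A function $\chi$ with $|\chi|\le1/2$, $\chi(0)=0$, and $\chi(t)/t\ge c$ for $0<|t|\le c$.*

*(b) For each fixed $\eta>0$, an even function $S$ with $S(0)=0$ and $|S''-2|\le\eta$ on $[-4,4]$.*

*Proof.* (a) Choose rationals $b,b'$ with $\phi'(b')>\phi'(b)$. The function
$$\phi(b'+t)-\phi(b+t)-\phi(b')+\phi(b)$$
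vanishes at zero and has positive derivative there. It is bounded because $\phi$ is Lipschitz. Multiply it by a small positive rational.

(b) Choose a rational $b$ with $\phi''(b)\ne0$, and set
$$S(u)=\lambda[\phi(b+hu)+\phi(b-hu)-2\phi(b)].$$
Then $S''(u)=\lambda h^2[\phi''(b+hu)+\phi''(b-hu)]$. Take a small rational $h$ and a rational $\lambda$ close to $1/(h^2\phi''(b))$. ∎

A *comparator* with margin $\theta$, accuracy $\varepsilon$ and tolerance $\delta$ is a scalar network $H$ with the following property. For $t\in[-1,1]$, every $\delta$-noisy evaluation of $H(t)$ lies in $[-\varepsilon,1+\varepsilon]$, and it is within $\varepsilon$ of $\mathbf 1[t>0]$ whenever $|t|\ge\theta$.

**Lemma 3 (Comparators).** *For rational $\theta,\varepsilon\in(0,1/10]$, there are comparators of constant width with the following bounds.*

*(a) For sigmoid- or ramp-type $\phi$: depth one, tolerance $1$, and parameters and activations $O(1/(\varepsilon\theta))$.*

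*(b) For regular $\phi$ and constant $\varepsilon$: depth $O(\log(1/\theta))$, tolerance $c\theta$, and parameters and activations $O(1)$.*

*Proof.* (a) Let $G=\lceil C/(\varepsilon\theta)\rceil$. For sigmoid-type $\phi$, take an affine image of $\phi(Gt)$ whose two limits are within $\varepsilon/2$ of $0$ and $1$. Monotonicity gives the range, and the tail bound gives the accuracy. For ramp-type $\phi$, take
$$H(t)=\frac{\phi(G(t+\theta))-\phi(G(t-\theta))}{2G\theta}.$$
Every $1$-noisy evaluation is within $O(1/(G\theta))\le\varepsilon$ of the piecewise-linear function that rises from $0$ to $1$ on $[-\theta,\theta]$.

(b) With $S$ from Lemma 2, define
$$M(u,v)=\tfrac14[S(u+v)-S(u-v)],\qquad \rho(u)=M\big(M(u,1),\tfrac12(3-S(u))\big).$$
This network has depth two, and $\rho(0)=0$ because $S$ is even. As $\eta\to0$, $\rho$ converges to $\rho_*(u)=(3u-u^3)/2$ in $C^1[-1.1,1.1]$. Fix $\eta$ so that $|\rho(u)-\rho_*(u)|\le\varepsilon|u|/8$ on this interval. For small enough $c$, a $c\theta$-noisy evaluation returns $u'$ with
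$$|u'-\rho_*(u)|\le\varepsilon(|u|+\theta)/8 .$$
This has three consequences.

- If $|u|\le1+\varepsilon$, then $|\rho_*(u)|\le1$, so $|u'|\le1+\varepsilon$.
- If $\theta\le u\le1-\varepsilon$, then $\rho_*(u)\ge(1+\varepsilon/2)u$, so $u'\ge(1+\varepsilon/4)u$.
- If $|u-1|\le\varepsilon$, then $1-\rho_*(u)=(1-u)^2(2+u)/2\le\varepsilon/5$, so $|u'-1|\le\varepsilon$.

The symmetric statements hold for negative $u$. Iterate $\rho$ for $O(\varepsilon^{-1}\log(1/\theta))$ rounds and output $(1+u)/2$. ∎

**Lemma 4 (Circuits).** *Let $H$ have margin at most $1/(8K)$ and accuracy $\varepsilon\le1/(4K)$. Replace each gate of a circuit by*
$$H\Big(\frac{\sum_ja_ju_j-a_0+1/2}{2K}\Big).$$
*Suppose all circuit inputs lie in $[-\varepsilon,1+\varepsilon]$. In every evaluation within the tolerance of $H$:*

1. *all wires lie in $[-\varepsilon,1+\varepsilon]$;*
2. *a gate whose inputs are within $\varepsilon$ of bits has output within $\varepsilon$ of the correct bit;*
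3. *an AND gate with one input within $\varepsilon$ of $0$ has output within $\varepsilon$ of $0$.*

*Proof.* By induction over layers, the numerator has magnitude at most $1.1K+1/2\le2K$, which gives (1). In (2), it is within $K\varepsilon\le1/4$ of a half-integer of the correct sign. For an AND of $s\le K$ inputs as in (3), it is at most
$$(s-1)(1+\varepsilon)+\varepsilon-s+\tfrac12\le-\tfrac14 .\qquad∎$$

### B.3 Erasing low-order digits

For $P\ge8$, an *$(m,P)$-flattener* is an even function $Z$, computed by one hidden layer, such that:

- **(Z1)** $Z$ is $P$-Lipschitz on $\mathbb R$;
- **(Z2)** $|Z(u)|\le(P|u|)^{2m}$ for $|u|\le1/P$;
- **(Z3)** $1/2\le Z(u)\le20$ for $1\le u\le4$.

**Lemma 5 (Flatteners).** *Every regular activation has a $(1,O(1))$-flattener of constant size. For every $m\ge1$, a sigmoid- or ramp-type activation has an $(m,O(m^3))$-flattener of width $O(m)$, with parameters of magnitude $O(m^2)$ and bit length $O(m)$.*

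*Proof.* For the first claim, take $S$ from Lemma 2 with $\eta=1/2$. It satisfies $|S(u)-u^2|\le u^2/4$ on $[-4,4]$.

For the second, let $\psi=\phi$ in the sigmoid case and $\psi(t)=\phi(t+1)-\phi(t)$ in the ramp case. Then $\psi$ is analytic and Lipschitz, and it converges exponentially fast to distinct limits $\psi_\pm$ at $\pm\infty$. Choose rationals $b,\lambda$ with
$$\gamma:=\lambda\big(\psi(b)-\tfrac12(\psi_++\psi_-)\big)\in[1,2].$$
Let $A=C_0m$ for a large integer constant $C_0$, and define
$$Z(u)=\lambda\sum_{j=-m}^mc_j\,\psi(b+jAu),\qquad c_j=(-1)^j\binom{2m}{m+j}\Big/\binom{2m}{m}.$$
Since $c_j=c_{-j}$ and $|c_j|\le1$, the function $Z$ is even and $O(m^3)$-Lipschitz.

A finite difference of order $2m$ annihilates polynomials of lower degree, so $\sum_jc_jj^i=0$ for $0\le i<2m$. By analyticity, $\psi(b+t)$ differs from its Taylor polynomial of degree $2m-1$ by at most $C(C|t|)^{2m}$ for $|t|\le1/C$, with $C$ independent of $m$. Hence
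$$|Z(u)|\le|\lambda|(2m+1)\,C\,(CmA|u|)^{2m}\qquad\text{when } mA|u|\le1/C .$$
This gives (Z2) with $P=O(m^3)$.

Finally, $c_0=1$ and $\sum_{j>0}c_j=\sum_{j<0}c_j=-1/2$. For $u\ge1$ and $j\ne0$, the value $\psi(b+jAu)$ is within $C/A$ of $\psi_{\operatorname{sign}j}$. Thus $Z(u)=\gamma+O(m/A)$, and (Z3) holds for large $C_0$. ∎

**Lemma 6 (Eraser).** *Let $Z$ be an $(m,P)$-flattener, let $r\ge1$, and put $N=(3m/2)^r$. There are a number $a\in[1,2]$ and a network $E$ of depth $2r$, with two copies of $Z$ per layer, such that for $\beta\in\{0,1\}$,*
$$|u-\beta|\le P^{-16}\quad\Longrightarrow\quad|E(u)-\beta a|\le2^{-N}.$$

*Proof.* Set $a_0=1$ and $u_0=u$, and let the network compute both tracks
$$a_{j+1}=\lambda_jZ(a_j),\qquad u_{j+1}=\lambda_jZ(a_j-u_j).$$
By (Z3), we can choose powers of two $\lambda_j\in[1/32,4]$ so that $a_{j+1}\in[1,2]$. Put $E(u)=u_{2r}$ and $a=a_{2r}$.

If $u=\beta$, then $u_j$ alternates between $0$ and $a_j$, and $u_{2r}=\beta a$. For general $u$, let $e_j$ be the distance of $u_j$ from this ideal value. When the ideal value is $0$, (Z1) gives $e_{j+1}\le4Pe_j$. When it is $a_j$ and $e_j\le1/P$, (Z2) gives $e_{j+1}\le4(Pe_j)^{2m}$.

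Two consecutive steps include one of each kind. If $e_j\le P^{-16}$, then (Z2) applies in either order, and
$$e_{j+2}\le\max\{16P(Pe_j)^{2m},\,4(4P^2e_j)^{2m}\}\le(P^4e_j)^{2m}\le e_j^{3m/2}.$$
Induction gives $e_{2r}\le e_0^N\le2^{-N}$. ∎

### B.4 Proof of Theorem 1

In the shallow regime, take $m=n$, $r=\omega_n$, and the comparators of Lemma 3(a). In the bounded regime, take $m=1$, $r=\lceil\omega_n\log n\rceil$, and the comparators of Lemma 3(b). In both cases $N=n^{\omega(1)}$. Take $P$ to be an integer, and give every comparator accuracy $\varepsilon=\min\{1/(4K),P^{-16}\}$. This is a constant in the bounded regime.

**Step 1: The network.** Put $\theta=n^{-4}$ and $t_i=\chi(x_i/n)$. Using a comparator of margin $\theta$, compute
$$H(t_i),\qquad H(t_i-2\theta),\qquad H(-t_i-2\theta).$$
Feed the first group into the circuit for $f_\kappa$, and call its output $v$. In parallel, take the OR of the other two values for each $i$, followed by the AND over $i$, and call the result $g$. In the bounded regime this AND is a binary tree. Pad the two circuits to equal depth with identity gates, and implement them by Lemma 4 with margin $1/(8K)$.

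Write $d=\min_i|t_i|$ and $z_i=\mathbf 1[t_i>0]$. Lemma 4 gives, for every $x\in\mathbb R^n$,
$$
\begin{aligned}
d\ge\theta&\ \Longrightarrow\ |v-f_\kappa(z)|\le\varepsilon,\\
d\le\theta&\ \Longrightarrow\ |g|\le\varepsilon,\\
d\ge3\theta&\ \Longrightarrow\ |g-1|\le\varepsilon .
\end{aligned}\tag{1}
$$
Choose a power of two $\lambda\le8$ with $\lambda Z(2a)\in[2,4]$, and define
$$Y(v',g')=\lambda[Z(v'+g')-Z(v'-g')]-1,\qquad F(x)=C_1\,\chi\big(c_1Y(E(v),E(g))\big).$$
By Lemma 2, we can fix rational constants $c_1,C_1$ so that $C_1\chi(c_1y)$ has the sign of $y$ and magnitude at least $1$ whenever $1/2\le|y|\le4$. Also $\sup|F|\le C_1$. Lemmas 2–6 give the stated bounds on depth, width and parameters. The hard distribution is obtained by drawing $\kappa$.

**Step 2: Every label can be simulated.** For $\beta\in\{0,1\}$, let $F_\beta$ be $F$ with $E(v)$ replaced by $\beta a$. It does not depend on the key. Let $z'$ be the sign pattern, written as bits, of any approximation of $t$ with error less than $\theta$ in each coordinate. We claim that
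$$|F(x)-F_{f_\kappa(z')}(x)|\le CP\,2^{-N}\qquad\text{for all }x\in\mathbb R^n.\tag{2}$$

If $d\ge\theta$, then $z'=z$. By (1) and Lemma 6, $|E(v)-af_\kappa(z)|\le2^{-N}$. Since $Y$ is $16P$-Lipschitz in its first argument, (2) follows.

If $d<\theta$, then $|E(g)|\le2^{-N}$. By (Z1), $|Y(v',E(g))+1|\le16P\,2^{-N}$ for every real $v'$. Both terms in (2) are therefore within $O(P\,2^{-N})$ of $C_1\chi(-c_1)$.

**Step 3: A typical label encodes $f_\kappa$.** With probability $1-O(1/n)$, a Gaussian point satisfies $n^{-2}\le|x_i|\le\sqrt n$ for all $i$. Then $z_i=\mathbf 1[x_i>0]$ and $d\ge cn^{-3}\ge3\theta$. Since $Z$ is even and $Z(0)=0$,
$$Y(0,a)=-1,\qquad Y(a,a)\in[1,3].$$
By (1) and Lemma 6, $|F(x)|\ge1$ and $\operatorname{sign}F(x)=2f_\kappa(z)-1$.

**Step 4: The distinguisher.** Let a learner run in polynomial time $T$. Given an oracle $f$, run the learner, generating its Gaussian inputs internally. For each example or query $x$, compute $z'$, ask for $f(z')$, and evaluate $F_{f(z')}(x)$ to accuracy $2^{-T-n}$. Use this value to answer requests for digits of the label.

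This takes polynomial time, with the key-independent parameters supplied as advice. Indeed, $\phi$ is efficiently computable, and each layer enlarges magnitudes and numerical errors by at most a polynomial factor. For the same reason, polynomially many digits of each Gaussian input suffice.

Using the same $U$, the $k$-digit roundings of $y$ and $y'$ differ with probability at most $2^k|y-y'|$. The learner makes at most $T$ requests, each with $k\le T$. If $f=f_\kappa$, then by (2) the simulated and real interactions differ with probability at most
$$T2^T\big(CP\,2^{-N}+2^{-T-n}\big)=o(1).\tag{3}$$

Finally, draw a test point $x^*$, set $z_i^*=\mathbf 1[x_i^*>0]$, and accept if the learner predicts $2f(z^*)-1$. When $f=f_\kappa$, Step 3 and (3) show that the acceptance probability is the learner's accuracy up to $o(1)$. When $f$ is random, $z^*$ is a new query except with probability $T2^{-n}$, so the acceptance probability is $1/2+o(1)$. Pseudorandomness bounds the accuracy by $1/2+o(1)$.

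For the last claim of the theorem, keep $r$ fixed in the shallow construction. The depth is $\max(D,2)+4+2r$, and the bounds on width and parameters do not depend on $r$. Since $N\ge\frac32n^r$, equation (3) holds for $T\le n^r$. ∎

### B.5 Proof of Theorem 2

By Lemma 2, there are constants $\theta_0,c_2>0$, with $\theta_0$ rational, such that each of the events $\chi(x_i)\ge2\theta_0$ and $\chi(x_i)\le-2\theta_0$ has Gaussian probability at least $c_2$. Use comparators of margin $\theta=\min\{\theta_0,1/(8K)\}$ and the accuracy $\varepsilon$ from B.4. In both regimes their tolerance is at least a positive constant.

Let $\Lambda\ge1$ bound their activations. We take $\Lambda=O(1)$ in the bounded regime and $n\le\Lambda\le\mathrm{poly}(n)$ in the shallow regime. The hypothesis on $\tau$ then gives
$$\tau\Lambda\sqrt w=O(1/\log^2n).$$
Let $q=\omega_n$ in the shallow regime and $q=\lceil\omega_n\log n\rceil$ in the bounded regime.

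**Step 1: The network before perturbation.** Draw independent thresholds $s_1,\dots,s_q$ uniformly from $[1/3,2/3]$. The front end computes
$$u_i^0=H(\chi(x_i)),\qquad u_i^j=H(u_i^{j-1}-s_j)\quad(1\le j\le q).$$
Feed $u^q$ into the circuit for $f_\kappa$, obtaining $v$. The head is specified in Step 4. In the perturbed network, $u_i^j$ and $v$ denote the same affine combinations of the actual hidden activations.

**Step 2: Perturbation gives a noisy evaluation.** Fix the unperturbed network and an input with $\|x\|^2\le2n$. This condition fails with negligible probability. Reveal the perturbation one layer at a time. Given the earlier layers, it shifts each preactivation in layer $\ell$ by a centered Gaussian of variance $\tau^2(1+\|h_{\ell-1}\|^2)$.

As long as the earlier shifts are $o(1)$, we have $\|h_{\ell-1}\|^2=O(w\Lambda^2)$. For the input and the first hidden layer, this follows from $\|x\|^2\le2n$ and the Lipschitz property. For later layers, it follows from Lemmas 3 and 4. A Gaussian exceeds $\log n$ standard deviations with negligible probability. Thus, except with negligible probability, all shifts through the first layer of the head are $O(1/\log n)$, which is within the tolerance. Likewise, each parameter of the head moves by at most $\tau\log n=o(1/\Lambda)$.

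**Step 3: All bits are decided.** The value $u_i^{j-1}$ is determined by $x$, the perturbation and $s_1,\dots,s_{j-1}$. Hence
$$\Pr\big[\,|u_i^{j-1}-s_j|<\theta\text{ for all }j\le q\,\big]\le(6\theta)^q,$$
which is negligible in both regimes. On the event of Step 2, a single comparison with margin at least $\theta$ puts the coordinate within $\varepsilon$ of a bit. Later comparisons preserve that bit, since $1/3-\varepsilon\ge\theta$.

The examples and the test point can be drawn in advance, independently of the network. By a union bound, except with negligible probability, each of these points $x$ has a string $z(x)\in\{0,1\}^n$ with
$$\|u^q-z(x)\|_\infty\le\varepsilon,\qquad|v-f_\kappa(z(x))|\le\varepsilon.\tag{4}$$
The string $z(x)$ does not depend on the key, because the front end precedes every key-dependent layer.

These strings are also distinct, except with negligible probability. For independent $x,x'$, with probability at least $1-(1-c_2^2)^n$ some coordinate has $\chi(x_i)\ge2\theta_0$ and $\chi(x_i')\le-2\theta_0$. The first comparator then assigns them different bits.

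**Step 4: The head.** We construct key-independent numbers $y_0\le-1$ and $y_1\ge1$ such that $|v-\beta|\le\varepsilon$ forces $F(x)$ to be very close to $y_\beta$. In cases (a) and (b), the head has width one and begins with the neuron $\phi(G_0(2v-1))$, for a large constant $G_0$. Below, $G$ is at least a large constant, and all estimates include the perturbation.

*Case (a).* Call $u$ *low* if $|u|\le1/2$ and *high* if $u\ge2$. The first neuron is low if $\beta=0$ and high if $\beta=1$. A *shutter* consists of $q$ neurons $u\mapsto\phi(G(u-1))$ followed by one neuron $u\mapsto\phi(G(1-u))$. The perturbation changes each preactivation by $o(1+|u|)$. The ramp-type bound shows the following.

- Each of the first $q$ neurons keeps a low value low and sends a high value $u$ to at least $Gu/4$.
- The last neuron sends a low value into $[G/4,2G]$, and a high value $u$ to a number of magnitude at most $2^{-u}$.

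So a shutter maps low values to high values, and high values to within $2^{-N'}$ of zero, where $N'=(G/4)^q$. Take $G=n$ in the shallow regime and $G$ constant in the bounded regime. Then $N'=n^{\omega(1)}$.

Apply two shutters $V_1,V_2$ in sequence and output $16u/G-2$. If $\beta=0$, the final activation is within $2^{-N'}$ of zero. If $\beta=1$, it is within $(CG)^{q+1}2^{-N'}$ of $V_2(0)\in[G/4,2G]$, because $V_2$ is $(CG)^{q+1}$-Lipschitz. Let $y_0,y_1$ be the images of $0$ and $V_2(0)$ under the perturbed output map. Then
$$y_0=-2+o(1),\qquad y_1\ge2-o(1),\qquad|F(x)-y_\beta|\le2^{-n^{\omega(1)}}.$$
Since $\phi$ is bounded below, the final activation is $O(G)$ on every input, so $\sup|F|=O(1)$.

*Case (b).* Write the limits of $\phi$ as $\mu\pm\Delta$. Let $I_0,I_1$ be the intervals of radius $\Delta/2$ around $\mu-\Delta$ and $\mu+\Delta$. The first neuron lies in $I_\beta$. Follow it by $r$ neurons $u\mapsto\phi(G(u-\mu))$, and output $4(u-\mu)/\Delta$.

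On $I_\beta$, each preactivation has the correct sign and magnitude at least $G\Delta/3$. Each neuron therefore maps $I_\beta$ into itself, with derivative at most $2GCe^{-G\Delta/(3C)}\le2^{-cG}$. Let $y_\beta$ be the output obtained by starting from a fixed point of $I_\beta$. Then $(2\beta-1)y_\beta\ge2-o(1)$ and
$$|F(x)-y_\beta|\le C2^{-cGr}.$$
Choose $cGr\ge p+\omega_n\log n$, with $r=1$ in the shallow regime and $G$ constant in the bounded regime. The target is bounded because $\phi$ is.

*Case (c).* Use the unperturbed head $C_1\chi(c_1(2E(v)-1))$, with the eraser and constants from the bounded regime in B.4. Set $y_\beta=C_1\chi(c_1(2\beta a-1))$. Lemma 6 gives $|F(x)-y_\beta|\le2^{-n^{\omega(1)}}$ and $|F(x)|\ge1$, and $\sup|F|\le C_1$. The last circuit layer and all head layers have constant width, so the head has $O(\omega_n\log n)$ parameters.

**Step 5: The distinguisher.** Given an oracle $f$, sample the thresholds and the perturbations of the front end and head. Compute $y_0,y_1$ to accuracy $2^{-T-n}$, where $T$ is the learner's running time. For each example, evaluate the front end to accuracy $1/10$, round to obtain $z(x)$, and use $y_{f(z(x))}$ as the label. As in B.4, this takes polynomial time.

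Suppose $f=f_\kappa$. By (4) and Step 4, the simulated and real interactions differ with probability $o(1)$. In cases (a) and (c), this is the estimate (3). In case (b), the error of the head contributes at most $CT2^{p-cGr}=o(1)$. At the test point $x^*$, with probability $1-o(1)$,
$$|F(x^*)|\ge1,\qquad\operatorname{sign}F(x^*)=2f_\kappa(z(x^*))-1 .$$

Accept if the learner predicts $2f(z(x^*))-1$. The strings $z(x)$ do not depend on the oracle, so by Step 3 the test string is new with probability $1-o(1)$. For a random $f$, the acceptance probability is therefore $1/2+o(1)$. Pseudorandomness gives the same bound on the learner's accuracy. ∎
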